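# Approximation Schemes and Polynomial-Time No-Regret Client Selection for Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each round of Hierarchical Federated Learning (HFL), a Network Operator (NO) assigns clients to Edge Servers (ESs) that have limited budgets. This is a Generalized Assignment Problem (GAP), and it is APX-hard. Existing online policies therefore either solve it by exhaustive search or compete with only a fraction of the Oracle utility. We show that the geometry of the network removes this obstacle. For ESs in a space of fixed dimension, we give an efficient polynomial-time approximation scheme, with no bound on the density of the ESs or on the spread of the clients' ranges. It covers equal budgets with client-dependent costs and arbitrary utilities. It also covers arbitrary budgets and link-dependent costs when the utilities are within a constant ratio. In general, the benchmark is the optimum when each link is evaluated at its worst nearby ES. For hierarchical coverage, and for equal budgets under power-law fading, it is the exact optimum. As a consequence, under smooth geometric contexts a polynomial-time policy has regret $o(NT)$ against the exact Oracle, uniformly in the number $N$ of clients. Unless NP $\subseteq$ BPP, this fails without geometry, and the regret cannot be improved to $\mathrm{poly}(N)\,T^{1-c}$.

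## I. Introduction

HFL places ESs between mobile clients and the cloud, so that most model aggregation happens near the data. Training benefits from receiving many updates before each deadline. Since clients must be paid and coverage areas overlap, NO has to decide both whom to select and where to attach them.

Qu et al. [1] formulated this decision as a contextual combinatorial bandit and proposed the COCS policy. Their regret bound against the Oracle requires an NP-hard assignment problem to be solved exactly. Their polynomial-time variant competes with a fraction $1/((1+\epsilon)(2+2M))$ of the Oracle, where $M$ is the number of ESs. General GAP algorithms raise this fraction to slightly above $1-1/e$, but APX-hardness prevents any such algorithm from approaching one. The basic question thus remains: can a policy be both efficient and asymptotically optimal in a large network?

Hard instances of GAP use arbitrary connections between clients and ESs. In a physical network, two ESs that are very close, relative to a client's range, look alike to that client. This is difficult to exploit because the ranges can differ by many orders of magnitude. A cluster of ESs may be interchangeable for one client and entirely distinct for another, while both clients draw on the same budgets. Costs cannot be rounded either, since the budgets are strict.

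We propose Block-And-Slot Selection (BASS), which handles all scales in one linear program (LP). The contributions are as follows:

1) For hierarchical coverage, BASS is an efficient approximation scheme that never violates a budget (Theorems 1 and 2). This includes multiple knapsack with laminar assignment restrictions, under either equal capacities or unit profits.

2) For ESs in $\mathbb R^d$, we obtain a $(1-\epsilon)$ fraction of the optimum of a slightly eroded instance (Theorem 3). Under power-law fading and the budget model of [1], no erosion is needed (Theorem 4).

3) We obtain a polynomial-time policy whose average regret per client against the exact Oracle tends to zero, uniformly in the network size (Theorem 5). Theorem 6 shows that this is qualitatively the best possible.

Section II reviews related work and Section III states the model. Section IV develops BASS for hierarchical coverage. Section V treats geometric networks and online learning, and Section VI concludes. The proofs are in the appendices.

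## II. Related Work

Three lines of work are relevant: bandits for client selection, assignment problems, and rounding methods for scheduling.

COCS builds on the bandit framework of [2]. Optimistic policies for smooth contexts are well understood [3]. Our statistical analysis is standard, and our contribution is computational.

GAP has a $1/2$-approximation [4], [7], a $(1-1/e)$-approximation [5], and a slightly better one [6]. It is APX-hard even when item sizes do not depend on the bin [7]. Approximation schemes exist for multiple knapsack [7], [8], for a constant number of multiple knapsack constraints [9], and for multiple subset sum with inclusive restrictions [10]. When all clients have the same range, shifting [11] reduces our problem to [9]. That reduction does not apply when the number of scales is unbounded. A slack in the radii similar to our erosion is used for capacitated covering in [12]. To our knowledge, no approximation scheme was known for the settings of Theorems 1–4.

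Our closest technical predecessor is the work of Armbruster et al. [13] on unweighted throughput maximization, which builds on [14], [15]. We borrow their idea of sampling configurations on small blocks and reusing the sampled positions as slots within much larger regions. Each job there has two boundary blocks, which costs a constant factor in their rounding. Our tree decomposition gives each client a single such block. We add reserve ESs to handle arbitrary utilities, and randomly opened hubs to handle arbitrary budgets and costs. We also use linear grouping [16] in its fractional form [9], representative sets [17], and the grid shifts of [18].

## III. System Model and Problem Formulation

### A. Cost and Utility of Client Selection

An instance $\mathcal I$ has $N$ clients and $M$ ESs. ES $m$ has a budget $B_m$. The pair $(n,m)$ has a cost $c_{n,m}>0$ and a utility $p_{n,m}\ge0$, such as the probability that the update arrives before the deadline. Unreachable pairs have utility zero. All data are rational.

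A *selection* $s$ is a set of pairs of positive utility in which each client appears at most once and the total cost at each ES is within its budget. The Oracle problem is

$$\textbf{P1:}\qquad \mathrm{OPT}(\mathcal I)=\max_s\ \mu(s;p),\qquad \mu(s;p)=\sum_{(n,m)\in s}p_{n,m}.$$

We consider two regimes.

- **Uniform:** $B_m=B$ and $c_{n,m}=c_n$, with arbitrary utilities. This is the problem of [1], without its normalizing factor $1/M$.
- **Heterogeneous:** budgets and costs are arbitrary, and every positive utility lies in $[\eta,1]$ for a fixed $\eta>0$.

We call an algorithm *efficient* if its running time is $f\cdot|\mathcal I|^{O(1)}$. Here the exponent is an absolute constant, and $f$ is a computable function of $\epsilon$ and of the fixed parameters of the model.

### B. Coverage Models

**Definition 1** (Hierarchical Coverage). An instance is *$\Delta$-hierarchical*, for $\Delta\ge2$, if its ESs are the leaves of a given rooted tree with at most $\Delta$ children per node, and each client $n$ has an internal node $a(n)$, its *anchor*, such that:

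- $p_{n,m}=0$ unless $m$ is below $a(n)$;
- $(p_{n,m},c_{n,m})$ is constant over the ESs below each child of $a(n)$.

**Definition 2** (Geometric Coverage). In a *geometric* instance, ES $m$ has a position $\mathbf e_m\in\mathbb R^d$. Client $n$ has a *span* $r_n>0$ that is at least the diameter of $\{\mathbf e_m:p_{n,m}>0\}$. The *eroded instance* $\mathcal I^\epsilon$ has the same budgets and

$$p^\epsilon_{n,m}=\min_{m'}p_{n,m'},\qquad c^\epsilon_{n,m}=\max_{m'}c_{n,m'},$$

where $m'$ ranges over the ESs with $\|\mathbf e_{m'}-\mathbf e_m\|\le\epsilon r_n$.

Definition 2 does not restrict the shapes of the coverage areas. In the uniform regime, erosion leaves the costs unchanged.

## IV. Block-And-Slot Selection for Hierarchical Coverage

### A. Selection Policy

Let $\epsilon=1/k$ for an integer $k\ge8$. BASS uses integers $K_1,\dots,K_{k+1}$ with $K_1\ge2$ and $K_{j+1}\ge2K_j$. It runs the following phases for each $i\in\{1,\dots,k\}$ and returns the best result.

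**Partition Phase:** For each $j$, build a node set $\mathcal Y_j$ from the leaves upward, starting with all ESs unclaimed. A node joins $\mathcal Y_j$ if at least $K_j$ unclaimed ESs lie below it, and it then claims all of them. Put $\mathcal X_j=\mathcal Y_j\cup\dots\cup\mathcal Y_{k+1}$. Cutting the edge above every node of $\mathcal X_j$ splits the tree into *level-$j$ regions*.

Regions of level $i$ are *blocks*, and regions of level $i+1$ are *zones*. The *home* $b(n)$ of client $n$ is the block containing $a(n)$. A pair $(n,m)$ of positive utility is

- *local* if $a(n)$ and $m$ are in the same block;
- *remote* if they are in different zones;
- *skipped* otherwise.

We name a zone by its top node $u$. If $(n,m)$ is remote and $m$ is in zone $u$, then $u\in\mathcal X_{i+1}$ is a proper descendant of $a(n)$. Hence client $n$ has the same utility $p_{n,u}$ and the same cost $c_{n,u}$ at *every* ES below $u$.

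**Relaxation Phase:** A *configuration* $C$ of block $b$ is a selection that uses only ESs of $b$ and no skipped pair. Approximately solve

$$\textbf{P2:}\qquad\max_{y\ge0}\sum_{b,C}y_{b,C}\,\mu(C;p)\quad\text{s.t.}\quad\sum_Cy_{b,C}\le1\ \ \forall b,\qquad\sum_{b,\,C\ni n}y_{b,C}\le1\ \ \forall n.$$

Let $h_n$ be the total weight of configurations of $b(n)$ that contain $n$. Let $x_{n,u}$ be the total weight of configurations in zone $u$ that contain $n$ in a remote pair. Then $h_n+\sum_ux_{n,u}\le1$.

**Sampling Phase:** Make the following choices independently.

- Each block draws $C_b=C$ with probability $y_{b,C}$, and otherwise draws the empty configuration.
- Each client with $h_n<1$ draws a backup $\xi_n=u$ with probability $x_{n,u}/(1-h_n)$, and otherwise has no backup.

Keep the sampled local pairs. Replace each sampled remote pair $(n,m)$ by an empty *slot* at $m$, with label $n$ and size $c_{n,m}$. Client $n$ becomes a *guest* of $u$ if $n\notin C_{b(n)}$ and $\xi_n=u$, which has probability $x_{n,u}$. The expected utility of the local pairs and guests therefore equals the value of $y$.

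**Seating Phase:** For each zone $u$, list the clients with $x_{n,u}>0$ by nonincreasing cost. A guest may occupy a slot whose label is no later than itself in the list. For a prefix $P$ of the list, let $G(P)$ and $S(P)$ count its guests and its slots, and let $x(P)=\sum_{n\in P}x_{n,u}$. By Hall's theorem, a maximum matching leaves

$$\max_P\big(G(P)-S(P)\big)\tag{1}$$

guests unseated, where the empty prefix is allowed.

**Repair Phase:** In the uniform regime, cheap guests are seated by volume instead, and all unseated guests go to a few vacated ESs. In the heterogeneous regime, unseated guests are dropped, and P2 has extra variables for ESs that serve very many clients. Appendices D and E specify these steps.

### B. Performance Analysis

The analysis rests on three lemmas.

**Lemma 1** (Partition). *(i) A level-$j$ region has at most $\Delta K_j$ ESs. (ii) A subtree with $\ell$ ESs contains at most $2\ell/K_j$ nodes of $\mathcal X_j$. (iii) Each pair is skipped for at most one value of $i$.*

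*Proof.* See Appendix A. □

**Lemma 2** (Relaxation). *If each block has at most $\kappa$ ESs, then P2 can be solved within a factor $1-4\epsilon$ in time $2^{\mathrm{poly}(\kappa/\epsilon)}|\mathcal I|^{O(1)}$. The same holds for the extension of P2 in Appendix E.*

*Proof.* See Appendix B. □

For weights $\omega_n\in[0,1]$, let $G(\omega)$ and $S(\omega)$ be the total weights of the guests and of the slot labels of zone $u$. Put $x(\omega)=\sum_n\omega_nx_{n,u}$.

**Lemma 3** (Balance). *Suppose that the clients of every configuration have total weight at most $\lambda$, where $\lambda\ge1$. Then $G(\omega)$ and $S(\omega)$ both have mean $x(\omega)$ and variance at most $2\lambda x(\omega)$.*

*Proof.* See Appendix C. □

Thus guests and slots nearly balance when zones are much larger than blocks. This yields our two schemes.

**Theorem 1** (Uniform Regime). *For uniform $\Delta$-hierarchical instances and every $\epsilon>0$, an efficient randomized algorithm returns a selection of expected utility at least $(1-\epsilon)\mathrm{OPT}$.*

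*Proof.* See Appendix D. □

**Theorem 2** (Heterogeneous Regime). *The same holds for heterogeneous $\Delta$-hierarchical instances.*

*Proof.* See Appendix E. □

A laminar family can be represented by a tree with $\Delta=2$. Both theorems therefore apply to multiple knapsack with laminar assignment restrictions of any depth.

### C. Complexity Analysis

Only the Relaxation Phase contributes a large factor to the running time. In the uniform regime, $\kappa=(\Delta/\epsilon)^{O(1/\epsilon)}$, so the time is $\exp\big((\Delta/\epsilon)^{O(1/\epsilon)}\big)|\mathcal I|^{O(1)}$. The heterogeneous regime needs one more exponential. In both cases the exponent of $|\mathcal I|$ does not depend on $\epsilon$, which is what the online policy will need.

## V. BASS for Geometric Networks

### A. Approximated Oracle Solutions

**Theorem 3** (Geometric Scheme). *Fix $d$. For geometric instances in either regime and every $\epsilon>0$, an efficient randomized algorithm returns a selection $s$ of $\mathcal I$ with*

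$$\mathbb E\,\mu(s;p)\ge(1-\epsilon)\,\mathrm{OPT}(\mathcal I^\epsilon).$$

*In the uniform regime, its running time is $\exp\exp\big(O(\epsilon^{-2}\log(1/\epsilon))\big)\,|\mathcal I|^{O(1)}$.*

*Proof.* See Appendix F. □

For example, let each client have one cost and one utility throughout a disk of arbitrary radius. We then obtain a $(1-\epsilon)$ fraction of the optimum for radii shrunk by the factor $1-2\epsilon$.

When link quality decays gradually, we can compete with the optimum itself. Let client $n$ have position $\mathbf z_n$, an arbitrary weight $w_n>0$ and an arbitrary scale $\rho_n>0$, and let

$$p_{n,m}=\frac{w_n}{1+(\|\mathbf e_m-\mathbf z_n\|/\rho_n)^\gamma}.\tag{2}$$

For $w_n=1$, this is the success probability of a Rayleigh-faded link with path-loss exponent $\gamma$ against one Rayleigh-faded interferer of fixed mean power.

**Theorem 4** (Power-Law Fading). *Fix $d$ and $\gamma\ge1$. For uniform instances with utilities (2), an efficient randomized algorithm achieves expected utility at least $(1-\epsilon)\mathrm{OPT}(\mathcal I)$.*

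*Proof.* See Appendix G. □

### B. Online Client Selection Policy

In round $t$, NO observes each client's position $\mathbf z_n^t$, range $\rho_n^t$ and cost $c_n^t$, together with contexts $\phi^t_{n,m}\in[0,1]^2$. These data do not depend on NO's decisions. ES $m$ is reachable when $\|\mathbf e_m-\mathbf z_n^t\|\le\rho_n^t$. Budgets may be unequal.

Given the history, a selected pair meets the deadline with the unknown probability $p^t_{n,m}=p_n(\phi^t_{n,m})$, and NO observes the outcome. Unlike [1], we require the ES to affect this probability only through the context. The regret against the exact Oracle is

$$R(T)=\sum_{t=1}^T\big(\mathrm{OPT}^t-\mu(s^t;p^t)\big).$$

**Assumption 1** (Hölder Condition). For some $\alpha\in(0,1]$, $|p_n(\phi)-p_n(\phi')|\le L\|\phi-\phi'\|^\alpha$.

**Assumption 2** (Geometric Contexts). For reachable $m$ and $m'$, $\|\phi^t_{n,m}-\phi^t_{n,m'}\|\le L_0\|\mathbf e_m-\mathbf e_{m'}\|/\rho^t_n$. In addition, one of the following holds.

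- *Soft edge:* $p^t_{n,m}\le L_0(1-\|\mathbf e_m-\mathbf z_n^t\|/\rho_n^t)^\alpha$ for reachable $m$.
- *Random edge:* $\rho_n^t=U_n^t\bar\rho_n^t$. The factors $U_n^t$ are uniform on $[1/2,1]$, and independent of one another and of all positions, nominal ranges $\bar\rho$, costs and contexts.

Assumption 2 models contexts determined by path loss. It excludes contexts that reveal independent fading on each link.

The policy splits $[0,1]^2$ into $h_T^2$ equal squares, where $h_T=\lceil T^{1/(2\alpha+2)}\rceil$. For each client and square, it keeps the number $C$ of observed outcomes and their mean $\hat p$. Let $\beta=L(\sqrt2/h_T)^\alpha$. A reachable pair receives the index

$$\tilde p^t_{n,m}=\min\Big\{1,\ \epsilon\Big\lceil\big(\hat p+\sqrt{2\ln T/C}+\beta\big)/\epsilon\Big\rceil\Big\},$$

computed from the square containing its context, with index $1$ if $C=0$. The policy applies Theorem 3 to these indices, with $r_n=2\rho^t_n$ and $\eta=\epsilon$.

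### C. Performance Analysis

**Theorem 5** (Regret Upper Bound). *Under Assumptions 1 and 2, for $T\ge2$,*

$$\mathbb E[R(T)]=O\Big(NT^{\frac{\alpha+2}{2\alpha+2}}\sqrt{\log T}+\epsilon^\alpha NT\Big),$$

*where the constant depends only on $L$, $L_0$ and $\alpha$. Hence a policy running in time polynomial in the input size and $T$ achieves $\mathbb E[R(T)]\le g(T)NT$, where $g(T)\to0$ does not depend on $N$ or $M$. For equal budgets, one may take $g(T)=O((\log\log T)^{-\alpha/3})$.*

*Proof.* See Appendix H. □

The non-convex utility of [1], evaluated at the success probabilities, is $\sqrt{\mu/M}$. Since $\sqrt a-\sqrt b\le\sqrt{a-b}$ for $a\ge b$, the same policy has regret at most $\sqrt{T\,\mathbb E[R(T)]/M}$ for that utility. This is again sublinear, with no approximation factor.

**Theorem 6** (Computational Limits). *Unless NP $\subseteq$ BPP, the following hold for polynomial-time policies, even with equal budgets and known success probabilities.*

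*(i) If reachability is arbitrary, no policy guarantees regret $g(T)NT$ with $g(T)\to0$.*

*(ii) Under Assumptions 1 and 2, no policy guarantees regret $N^aT^{1-c}$ for constants $a,c>0$.*

*Proof.* See Appendix I. □

## VI. Conclusion

We gave efficient approximation schemes for budgeted client selection in hierarchical and geometric networks. They yield a polynomial-time policy that is asymptotically optimal against the exact Oracle. The results classify the complexity of the problem: the dependence on $\epsilon$ is far too large for deployment, and we report no simulations. Two questions remain open. One is to reduce this dependence. The other is to handle arbitrary utilities together with arbitrary budgets and costs.

## Appendix A: Proof of Lemma 1

While $\mathcal Y_j$ is built, every node passes fewer than $K_j$ unclaimed ESs upward. Cutting only above $\mathcal Y_j$ therefore gives regions with at most $\Delta K_j$ ESs. The level-$j$ regions refine these, which proves (i).

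The nodes of $\mathcal Y_{j'}$ in a subtree claim disjoint sets of at least $K_{j'}$ ESs of that subtree. Summing $\ell/K_{j'}$ over $j'\ge j$ proves (ii).

Since $\mathcal X_{j+1}\subseteq\mathcal X_j$, two nodes in the same level-$j$ region are also together at all higher levels. This proves (iii). □

## Appendix B: Proof of Lemma 2

**One block.** Consider $\kappa$ ESs with arbitrary budgets, costs and pair values $v_{n,m}$, and possibly a cap on the number of clients per ES. Discard pairs of nonpositive value and pairs that do not fit on their own. Let $V$ be the optimum. We find a selection of value at least $(1-3\epsilon)V$.

By trying $2^j\max v_{n,m}$ for $0\le j\le\lceil\log_2N\rceil$, we may assume that we know $W\in[V,2V]$. Put $H=4\kappa/\epsilon$ and $R=2H/\epsilon$. Call a pair *heavy* if its value exceeds $W/H$, so that a selection has at most $H$ heavy pairs. Divide $(W/H,W]$ into geometric classes of ratio $1+\epsilon$. For each ES and class, list the $R$ cheapest pairs, or all of them if there are fewer. The lists contain $\mathrm{poly}(\kappa/\epsilon)$ pairs in total.

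Start from an optimal selection, and suppose that it has an unlisted heavy pair $(n,m)$. The corresponding list has $R$ clients, so one of them, $n'$, currently contributes at most $W/R$. In particular, $n'$ is not in a heavy pair. Remove $n'$ from its place, if any, and substitute it for $n$ at $m$. This preserves feasibility. After at most $H$ substitutions, all heavy pairs are listed, and the total loss is at most $\epsilon V+HW/R\le2\epsilon V$.

Enumerate all feasible sets of listed pairs. For each set, solve the assignment LP on the remaining clients and the non-heavy pairs, with the residual budgets and caps. In a basic solution, the number of positive variables is at most $2\kappa$ plus the number of tight client constraints. Hence at most $2\kappa$ clients are assigned fractionally. Dropping them loses at most $2\kappa W/H\le\epsilon V$.

**The whole LP.** We use approximate separation, as in [5]. The dual constraint for $y_{b,C}$ is

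$$\zeta_b\ge\sum_{(n,m)\in C}(p_{n,m}-q_n),$$

where $\zeta_b$ is the variable of block $b$ and $q_n$ is the total dual price of using client $n$. In the extension of Appendix E, there are polynomially many further dual constraints, and none involves $\zeta$. The dual objective is a nonnegative combination of nonnegative variables.

Check the further constraints directly, and run the one-block algorithm with $v_{n,m}=p_{n,m}-q_n$. If no violation is found, then dividing $\zeta$ by $1-3\epsilon$ gives a feasible dual solution.

For a target value $z$, the ellipsoid method therefore has two possible outcomes. It either certifies that the LP optimum is at most $z/(1-3\epsilon)$, or it produces polynomially many configurations on which the primal has value at least $z$. A binary search on $z$, followed by solving the restricted primal, gives the factor $1-4\epsilon$. □

## Appendix C: Proof of Lemma 3

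The means follow from the Sampling Phase. If a random variable $Y\ge0$ has minimum $y_0$ and maximum at most $y_0+\lambda$, then

$$\mathrm{Var}\,Y\le\mathbb E(Y-y_0)^2\le\lambda\,\mathbb EY.\tag{3}$$

The slot weight is a sum over blocks of independent variables in $[0,\lambda]$. By (3), its variance is at most $\lambda x(\omega)$.

The guest weight is the sum of the independent variables

$$G_b=\sum_{n:\,b(n)=b}\omega_n\,\mathbf 1[n\notin C_b]\,\mathbf 1[\xi_n=u].$$

Given $C_b$, the summands are independent and lie in $[0,1]$, so $\mathrm{Var}(G_b\mid C_b)\le\mathbb E[G_b\mid C_b]$. Moreover, $\mathbb E[G_b\mid C_b]$ is a constant minus a quantity in $[0,\lambda]$, so (3) applies to it. The law of total variance gives $\mathrm{Var}\,G_b\le(1+\lambda)\mathbb EG_b$, and we sum over $b$.

This argument for the guests does not use that $u$ is a zone. □

## Appendix D: Proof of Theorem 1

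Scale the budget to $B=1$ and delete the clients with $c_n>1$. Set

$$\delta=\frac1{18k\Delta},\qquad K_j=\delta^{-7j},\qquad\kappa=\Delta K_i,\qquad Q=\Delta K_{i+1}=\delta^{-7}\kappa.$$

A block has at most $\kappa$ ESs, and a zone has at most $Q$. By Lemma 1(iii), for some $i$ the skipped pairs carry at most an $\epsilon$ fraction of an optimal selection. Fix this $i$. By Lemma 2, the computed solution $y$ has value at least $(1-5\epsilon)\mathrm{OPT}$.

**Balanced zones.** Fix a zone $u$. Call a client *large* if $c_n>\delta$ and *small* otherwise. Since the slots fit into the zone, $\sum_nc_nx_{n,u}\le Q$. Hence the large clients have total mass at most $Q/\delta$.

In the sorted list of large clients, let $P_j$ be the shortest prefix of mass at least $j\delta Q$, or the whole list if there is none, for $0\le j\le\delta^{-2}$. The last prefix is the whole list, and $x(P_j)-x(P_{j-1})\le\delta Q+1\le2\delta Q$.

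Consider the weight vectors $\delta\mathbf 1_{P_j}$ for $j\ge1$, together with the vector $c_n\mathbf 1[n\text{ small}]$. Each satisfies $\omega_n\le c_n$, so Lemma 3 applies with $\lambda=\kappa$ and $x(\omega)\le Q$. Call the zone *balanced* if $G(\omega)$ and $S(\omega)$ are within $\delta^2Q$ of $x(\omega)$ for all these vectors. This involves at most $3\delta^{-2}$ quantities.

We claim that, whenever $x_{n,u}>0$,

$$\Pr[u\text{ is unbalanced}\mid n\text{ is a guest of }u]\le\epsilon.\tag{4}$$

The conditioning event depends only on $C_{b(n)}$ and $\xi_n$. Resample these two variables. The resulting outcome has the unconditional distribution, and each quantity changes by at most $\kappa+1\le\delta^2Q/2$. By Chebyshev's inequality, the probability in (4) is at most

$$3\delta^{-2}\cdot\frac{2\kappa Q}{(\delta^2Q/2)^2}=24\delta\le\epsilon.$$

We drop all guests of unbalanced zones. By (4), this loses at most an $\epsilon$ fraction of the expected utility.

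**Overflow of a balanced zone.** For $P_{j-1}\subseteq P\subseteq P_j$,

$$G(P)-S(P)\le G(P_j)-S(P_{j-1})\le2\delta Q+2\delta Q.$$

By (1), all but at most $4\delta Q$ large guests can be seated in large slots.

At each ES, merge the small slots into one space, and fill it with small guests until the next one does not fit. If guests remain at the end, each ES wastes less than $\delta$. The remaining small guests thus have total cost at most $\delta Q+2\delta^2Q\le2\delta Q$. They fit into at most $4\delta Q+1\le5\delta Q$ empty ESs.

Consequently, all unseated guests of the zone fit into $\sigma=9\delta Q=K_{i+1}/(2k)$ empty ESs. Note that $\sigma$ is an integer.

**Reserves.** Process the nodes $u\in\mathcal X_{i+1}$ from the leaves upward. Give each a reserve of $k\sigma=K_{i+1}/2$ ESs below it, disjoint from the earlier reserves. This is possible because, by Lemma 1(ii), the total demand within a subtree is at most its number of ESs.

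Split every reserve into $k$ numbered parts of size $\sigma$. Choose one number uniformly at random and vacate all parts with that number. Each client placed so far is removed with probability at most $\epsilon$. Put the unseated guests of each balanced zone $u$ into its vacated part. These ESs lie below $u$, so each guest $n$ earns $p_{n,u}$.

The result is a selection of expected utility at least $(1-7\epsilon)\mathrm{OPT}$. Rescaling $\epsilon$ completes the proof. □

## Appendix E: Proof of Theorem 2

Let $\nu$ be the largest number of pairs in a selection. The algorithm tries all $N$ possible values. Since $\mathrm{OPT}\ge\eta\nu$, it suffices to achieve $\mathrm{OPT}-12\epsilon\nu$ and then rescale $\epsilon$.

**Reducing the number of ESs.** Take a maximal matching among the pairs with $p_{n,m}>0$ and $c_{n,m}\le B_m$. It has at most $\nu$ pairs. Keep its ESs. Next, for each matched client $n$ and each child $w$ of $a(n)$ in turn, keep the $k$ ESs of largest budget among those below $w$ that are not yet kept, or all of them if there are fewer. Delete the other ESs and prune the tree. At most $2k\Delta\nu$ ESs remain.

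Suppose that an optimal selection places $n$ at a deleted ES $m$ below the child $w$. By maximality, $n$ is matched. Hence $(n,w)$ has $k$ kept ESs of its own, each with budget at least $B_m$. Client $n$ can move to one of them without loss, unless the optimal selection occupies all $k$. That selection occupies at most $\nu$ ESs, so at most $\epsilon\nu$ clients are lost.

**The extended LP.** Set $K_1=2$ and $K_{j+1}=20k^5\Delta^2K_j^2$. Restrict configurations to at most $K_i$ clients per ES, so that each has at most $\lambda=\Delta K_i^2$ clients. Add variables $o_m\in[0,1]$, and variables $f_{n,m}$ for the pairs of positive utility, subject to

$$0\le f_{n,m}\le o_m,\qquad\sum_nc_{n,m}f_{n,m}\le B_mo_m,\qquad\sum_mo_m\le\nu/K_{i+1}.$$

The use of client $n$ is now $t_n=\sum_{b,C\ni n}y_{b,C}+\sum_mf_{n,m}$. Require $t_n\le1$ and $\sum_nt_n\le\nu$, and add $\sum p_{n,m}f_{n,m}$ to the objective.

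Consider a pair in an optimal selection of the reduced instance. It is skipped for at most one $i$. The number of clients at its ES lies in $(K_i,K_{i+1}]$ for at most one $i$. For some $i$, deleting the pairs of both kinds therefore loses at most $2\epsilon\nu$.

Represent the ESs that served more than $K_{i+1}$ clients by $o$ and $f$, and the others by configurations. This is feasible, so the LP optimum is at least $\mathrm{OPT}-3\epsilon\nu$. It is also at most $\nu$. Lemma 2 thus gives a solution of value at least $\mathrm{OPT}-7\epsilon\nu$.

**Opening hubs.** Independently make each ES $m$ a *hub* with probability $\pi_m=\min\{1,k^2o_m\}$. Put $f'_{n,m}=f_{n,m}/\pi_m$ at hubs and $f'_{n,m}=0$ elsewhere. The expected objective is unchanged, and $\sum_nc_{n,m}f'_{n,m}\le B_m$.

The new use $t'_n$ has mean $t_n$ and variance at most $\sum_{m:0<\pi_m<1}f_{n,m}^2/\pi_m\le\epsilon^2t_n$. We claim that $\mathbb E(t'_n-1)^+\le2\epsilon t_n$.

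- If $t_n\ge1/2$, the left side is at most the standard deviation, which is at most $\epsilon\sqrt{t_n}\le2\epsilon t_n$.
- If $t_n<1/2$, the claim follows from $(t'_n-1)^+\le(t'_n-t_n)^2$.

Decrease $f'$ until every $t'_n\le1$. The expected loss is at most $2\epsilon\nu$.

**Slots of a hub.** Following [4], sort the clients of hub $m$ by nonincreasing cost, and lay out their masses $f'_{n,m}$ as consecutive left-open intervals starting at zero. For each positive integer in the interval of $n$, create a slot with label $n$ and size $c_{n,m}$. The slot at the integer $j$ is no larger than the average cost on $(j-1,j]$, so the slots fit within $B_m$. A prefix $P$ receives $\lfloor x(P)\rfloor$ slots.

Call the zones $u\in\mathcal X_{i+1}$ and the hubs *pools*. Run the Sampling and Seating Phases with all pools as possible backups, using the masses $f'$ for hubs. Drop the unseated guests. At each hub, also drop the at most $K_i$ clients placed there through the configuration of its block. The result is a selection.

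**Loss in a pool.** Condition on the hubs, and consider a pool of total mass $\bar x$. For every prefix $P$, both $G(P)$ and $S(P)$ have mean square deviation from $x(P)$ at most $2\lambda\bar x$. This follows from Lemma 3, except for the slots of a hub, where the deviation is at most $\min\{1,\bar x\}$.

Let $P_j$ be the shortest prefix of mass at least $j\bar x/k$, for $0\le j\le k$. Then (1) is at most

$$\bar x/k+1+\max_j|G(P_j)-x(P_j)|+\max_j|S(P_j)-x(P_j)|.$$

Its expectation is at most $\bar x/k+1+2\sqrt{2k\lambda\bar x}\le2\bar x/k+3k^2\lambda$. Including the clients dropped at a hub, a pool loses at most $2\epsilon\bar x+4k^2\lambda$ in expectation.

The expected total mass is at most $\nu$. By Lemma 1(ii) and the choice of $\pi_m$, the expected number of pools is at most

$$(4k\Delta+k^2)\nu/K_{i+1}\le5k^2\Delta\nu/K_{i+1}.$$

All pools together therefore lose at most $2\epsilon\nu+\epsilon\nu$. The total loss is at most $(7+2+3)\epsilon\nu$. □

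## Appendix F: Proof of Theorem 3

Let $q$ be the least odd integer with $q\ge dk$, and let $g=\lceil\log_2(2qdk)\rceil$. Let $j_n$ be the largest integer with $d\,2^{j_n}\le\epsilon r_n$. Then $2^{j_n+g}>qr_n$.

Choose a uniformly random residue class modulo $gk$, and call its members *levels*. Let $\ell_n$ be the least level exceeding $j_n$. Then $\ell_n-gk\le j_n$ always, and $\ell_n\ge j_n+g$ with probability at least $1-\epsilon$.

Let $E=\max_n\ell_n$, and draw $\tau$ uniformly from $\{0,\dots,q-1\}$. For every level $j$ from $\min_n\ell_n-gk$ to $E$, take the grid of half-open cubes of side $2^j$ with origin $(\tau2^E/q)(1,\dots,1)$. These grids are nested.

Since $q$ is odd, as $\tau$ varies, the level-$j$ hyperplanes orthogonal to an axis pass through each multiple of $2^j/q$ for exactly one value of $\tau$. If $\ell_n\ge j_n+g$, an interval of length $r_n$ contains at most one multiple of $2^{\ell_n}/q$. In that case, the reachable ESs of $n$ are separated at level $\ell_n$ with probability at most $d/q\le\epsilon$.

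Call $n$ *good* if its reachable ESs lie in one cube of level $\ell_n$. Each client is good with probability at least $1-2\epsilon$. Delete the other clients.

The cubes that contain ESs form a forest with at most $\Delta=2^{dgk}$ children per node. Join its roots by a binary tree, and attach the ESs of each bottom cube by a binary tree. The resulting tree has polynomial size.

Anchor each good client at its cube of level $\ell_n$. On each child cube, replace its utilities by their minimum and its costs by their maximum. This gives a $\Delta$-hierarchical instance $\hat{\mathcal I}$ in the same regime. A child cube has diameter at most $\epsilon r_n$, so for good clients

$$p^\epsilon\le\hat p\le p,\qquad c\le\hat c\le c^\epsilon.$$

Every selection of $\hat{\mathcal I}$ is therefore a selection of $\mathcal I$ with at least the same utility. Restricting an optimal selection of $\mathcal I^\epsilon$ to the good clients gives

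$$\mathbb E\,\mathrm{OPT}(\hat{\mathcal I})\ge(1-2\epsilon)\mathrm{OPT}(\mathcal I^\epsilon).$$

Apply Theorem 1 or 2 to $\hat{\mathcal I}$ and rescale $\epsilon$, noting that $\mathrm{OPT}(\mathcal I^\epsilon)$ can only grow as $\epsilon$ decreases. The running time follows from $\Delta=2^{O(k\log k)}$. □

## Appendix G: Proof of Theorem 4

Write $u_{n,m}=w_n/p_{n,m}\ge1$. The pair $(n,m)$ is in *band* $j$ if $k^j\le u_{n,m}<k^{j+1}$. Delete the bands in a uniformly random residue class modulo $k$. The remaining bands form *runs* of at most $k-1$ consecutive indices.

Replace each client by one copy for each of its nonempty runs. A copy has the client's cost and keeps only the utilities in its run. If the run ends at index $J$, the copy's ESs are within distance $\rho_nk^{(J+1)/\gamma}$ of $\mathbf z_n$. Give the copy a rational span $r$ between two and four times this distance. Every pair of the run then satisfies $r\le4k^k\rho_nu_{n,m}^{1/\gamma}$.

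The quantity $u_{n,m}^{1/\gamma}$ is the $\ell_\gamma$-norm of $(1,\|\mathbf e_m-\mathbf z_n\|/\rho_n)$, so it is $(1/\rho_n)$-Lipschitz in $\mathbf e_m$. Put $\epsilon'=\epsilon/(8\gamma k^k)$. A move of length at most $\epsilon'r$ changes this quantity by a relative amount of at most $\epsilon/(2\gamma)$. It therefore changes $u_{n,m}$ by a factor in $[1-\epsilon/2,e^{\epsilon/2}]$, and the band by at most one.

With probability at least $1-3\epsilon$, neither the band of a given pair nor its two neighboring bands are deleted. In that case, $\epsilon'$-erosion preserves a $1-\epsilon$ fraction of the pair's utility. Theorem 3, applied to the copies with parameter $\epsilon'$, thus gives expected utility at least $(1-5\epsilon)\mathrm{OPT}(\mathcal I)$.

For each client, retain only its most valuable selected copy. Utilities in different runs differ by a factor greater than $k$, so this loses at most an $\epsilon$ fraction. Irrational utilities can be rounded to relative precision $\epsilon$. Rescaling $\epsilon$ completes the proof. □

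## Appendix H: Proof of Theorem 5

**Estimation.** Call a client *reliable* if, for every square and every count $C\le T$, the average of its first $C$ outcomes in that square is within $\sqrt{2\ln T/C}$ of the average of their conditional means. By Azuma's inequality and $h_T^2\le4T$, a client is unreliable with probability at most $8/T^2$. Unreliable clients therefore contribute $O(N)$ to each of the expected sums below.

For a reliable client and $C\ge1$,

$$0\le\tilde p^t_{n,m}-p^t_{n,m}\le2\sqrt{2\ln T/C}+2\beta+\epsilon.$$

A client is selected at most once per round, and each selection increases the relevant counter. The Cauchy–Schwarz inequality then gives

$$\mathbb E\sum_t\big(\mu(s^t;\tilde p^t)-\mu(s^t;p^t)\big)=O\Big(N\big(h_T^2+h_T\sqrt{T\log T}+(\beta+\epsilon)T\big)\Big).\tag{5}$$

**Optimization.** Let $\mathcal I_t$ be the true instance of round $t$. Erosion is monotone in the utilities, and $\tilde p\ge p$ for reliable clients. Theorem 3 therefore gives

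$$\mathbb E\sum_t\mu(s^t;\tilde p^t)\ge\mathbb E\sum_t\mathrm{OPT}(\mathcal I_t^\epsilon)-\epsilon NT-O(N).\tag{6}$$

**Erosion.** Let $\mathcal J_t$ be $\mathcal I_t$ with all ranges multiplied by $1-2\epsilon$. If $(n,m)$ is reachable in $\mathcal J_t$, then every ES within $\epsilon r_n$ of $m$ is reachable in $\mathcal I_t$. By Assumptions 1 and 2,

$$\mathrm{OPT}(\mathcal I_t^\epsilon)\ge\mathrm{OPT}(\mathcal J_t)-NL(2L_0\epsilon)^\alpha.$$

Under a soft edge, each pair removed in $\mathcal J_t$ has utility at most $L_0(2\epsilon)^\alpha$. Under a random edge, the laws of $U_n^t$ and $(1-2\epsilon)U_n^t$ have total variation distance $4\epsilon$. We can then couple the two instances so that they differ in at most $4\epsilon N$ clients in expectation, and each such client changes the optimum by at most one. In both cases,

$$\mathbb E\,\mathrm{OPT}(\mathcal I_t^\epsilon)\ge\mathbb E\,\mathrm{OPT}^t-O(\epsilon^\alpha N).\tag{7}$$

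Combining (5)–(7) and substituting $h_T$ proves the regret bound.

Finally, let $\epsilon$ tend to zero slowly enough that the factor $f$ in the running time is $O(T)$. For equal budgets, $\epsilon=\Theta((\log\log T)^{-1/3})$ suffices by Theorem 3. □

## Appendix I: Proof of Theorem 6

(i) Let $(V,E)$ be a cubic graph. Create an ES of budget $3$ for each vertex, together with a private client of cost $3$. For each edge, create a client of cost $1$ that reaches both endpoints. All success probabilities are one, and $N=5|V|/2$.

An independent set $I$ gives a selection of utility $|E|+|I|$. Conversely, suppose that a selection of utility $v$ uses the private clients of a vertex set $I$. The $e(I)$ edges inside $I$ are unserved, so $v\le|E|+|I|-e(I)$. Deleting one endpoint of each such edge yields an independent set of size at least $v-|E|$.

Repeat this instance for $T$ rounds. By Markov's inequality, with probability at least $2/3$ the best round is within $3g(T)N$ of the optimum. The independence number is at least $|V|/4=N/10$. Large constant values of $T$ therefore give a randomized approximation scheme for maximum independent set in cubic graphs, a problem that is APX-hard [19].

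(ii) Place all clients and ESs at one point, with identical contexts and success probability one. Both assumptions hold. Deciding whether all clients can be selected is the NP-hard bin packing problem.

Run the policy for a polynomial number $T>(3N^a)^{1/c}$ of rounds. On a feasible instance, each round that misses a client incurs regret at least one, while the expected total regret is below $T/3$. Hence some round selects every client with probability at least $2/3$. On an infeasible instance, no round does. This decides bin packing in randomized polynomial time. □
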